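# Optimally Robust Spectral Features from a Harmonic Mean of Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversarially robust feature varies across a dataset, yet changes little when every point is moved by at most $\varepsilon$. Garg, Sharan, Zhang and Valiant showed that the second Laplacian eigenvector of a distance-threshold graph is such a feature. Its error is at most $2\sqrt2\,\beta$, where $\beta$ is computed from the spectra of two enclosing graphs. We use a shifted harmonic mean of the Laplacians over a window of thresholds of half-width $w$, and obtain error $2\sqrt2\,\beta\min\{1,200\varepsilon/w\}$ in every metric space. The case $w=0$ is their theorem. A lower bound against all features shows that this rate is optimal up to a constant. On explicit datasets, every single threshold has error of order at least $\beta\sqrt{\varepsilon/w}$, so the gain is unbounded. We also construct multidimensional robust features that need no gap between consecutive eigenvalues.

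## 1 Introduction

Accurate classifiers can often be fooled by perturbations too small for a person to notice [16]. To separate this difficulty from that of fitting labels, Garg, Sharan, Zhang and Valiant [7] asked only for a function of the data that is stable under such perturbations and far from constant. Their answer was spectral: join two points when their distance is at most $T$, and take the second eigenvector of the Laplacian. Their main theorem bounds the error of this feature using the graphs with thresholds $T\pm2\varepsilon$.

A dataset may keep its cluster structure over a range of thresholds much wider than the attack. One would expect this to buy more robustness. A well-chosen threshold in the range does give error of order $\sqrt\varepsilon$. Can a different feature do better? What is the best that any feature can do? Is a gap between consecutive eigenvalues needed?

We show that the right order is $\varepsilon$, and determine its dependence on the spectrum. The construction averages the inverses of the shifted Laplacians over the range. Its guarantee does not depend on the number of points, the dimension or the degrees.

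### 1.1 Robustness to Adversarial Perturbations

A dataset is a tuple $X=(x_1,\dots,x_n)$ in a metric space, and $dist(X,X')=\max_i dist(x_i,x_i')$. Let $V$ be the space of vectors in $\mathbb R^n$ with sum zero. A $k$-dimensional *feature* maps each dataset to an $n\times k$ matrix $F(X)$ with columns in $V$. When $k=1$, we require $F(X)$ to be a unit vector.

**Definition 1.** The *error* of $F$ at $X$ is
$$\operatorname{err}_F(X,\varepsilon)=\sup_{dist(X,X')\le\varepsilon}\ \min_{M\in O(k)}\|F(X)M-F(X')\|_{\rm Fr}.$$
We call $F$ *equivariant at* $X$ if $F(\pi X)\in\pi F(X)\,O(k)$ for every permutation $\pi$ of the points.

For $k=1$, an error of at most $\delta$ is exactly $(\varepsilon,\delta)$ robustness up to sign, as in [7].

Let $G_t(X)$ be the graph joining all pairs at distance at most $t$, and let $L_t=L_t(X)$ be its unnormalized Laplacian. Fix a threshold $T$ and a half-width $w\ge0$. Write $G^\pm$, $L^\pm$ and $\lambda_j^\pm$ for the graphs, Laplacians and $j$th smallest eigenvalues at the thresholds $T\pm(w+2\varepsilon)$. Define
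$$\beta_k(X)=\sqrt{\frac{\lambda_{k+1}^+-\lambda_2^-}{\lambda_{k+2}^--\lambda_2^-}},$$
with $\beta_k=\infty$ if the denominator vanishes.

In this notation, Theorems 1 and 2 of [7] concern $w=0$. They give error at most $2\sqrt{2k}\,\beta_k$ for eigenvectors $2,\dots,k+1$ of $L_T$, where for $k>1$ the matrix $M$ is only required to be invertible. Error $\sqrt{2k}$ holds trivially, so these theorems have content only when $\beta_k<1/2$.

### 1.2 Summary of Results

In Section 2, we construct features with error at most $2\sqrt{2k}\,\beta_k\min\{1,200\varepsilon/w\}$ whenever $\beta_k\le1/2$. We then give features with error $O((1+\log k)\varepsilon/w)$ under the condition $\lambda_{k+2}^->4\lambda_2^+$, with no restriction on the eigenvalues in between. In Section 3, we show that the first bound is optimal for $k=1$ among all equivariant features, and that a single feature cannot achieve the second. In Section 4, we give datasets on which neither tuning the threshold nor smoothing the edge weights matches our bound. The proofs appear after the references.

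### 1.3 Shortcomings and Future Work

We have not optimized the constant $200$. Widening the window can increase $\beta_k$, so the best $w$ depends on the dataset. Our lower bound is for $k=1$ and $\max\{w,\varepsilon\}\le T/13$. It matches throughout this range in high-dimensional $\ell_1$ and $\ell_\infty$. For other norms, including $\ell_2$, it matches when $w$ is comparable to $T$.

The features that avoid a consecutive gap need a scale parameter, and we do not know whether their factor $\log k$ is necessary. All constructions take polynomial time, but cost more than one eigenvector computation. We report no experiments.

### 1.4 Related Work

The closest work is [7], and Lemma 2 below is its argument. We know of no later improvement in the order of its bound. Recent stability results for spectral embeddings treat other models, such as random diagonal perturbations [1] and noisy sampled point clouds [2].

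Mercado, Gautier, Tudisco and Hein [15] cluster multilayer graphs using matrix power means of Laplacians, including the harmonic mean with a fixed shift. Their analysis is for block models. Mémoli, Wan and Wang [14] use interleaved filtrations to prove stability of Laplacian eigenvalues. We show that a harmonic mean turns interleaving into an optimal Lipschitz bound for eigenvectors. The last step uses the Sylvester equation argument of Davis and Kahan [4], in a relative form similar in spirit to Li [12].

Soft spectral filters were used for stability by Huang et al. [9], and ratios of nonconsecutive eigenvalues appear in the improved Cheeger inequality of Kwok et al. [11]. Theorem 2 draws on both ideas. Our lower bound uses the principle of Gromov and Milman [8] that concentration of measure forces approximate invariance. Concentration also underlies the robustness lower bounds of Fawzi et al. [6]. Topological obstructions to continuous equivariant choices are studied by Dym et al. [5].

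### 1.5 Background: Spectral Graph Theory

We regard all Laplacians as operators on $V$, and number the eigenvalues of a symmetric operator $A$ on $V$ as $\lambda_2(A)\le\dots\le\lambda_n(A)$. If $\lambda_{k+1}(A)<\lambda_{k+2}(A)$, then $P_A$ denotes the projection onto the span of its $k$ lowest eigenvectors. The symbol $\|\cdot\|$ is the Euclidean or operator norm. We abbreviate $A-zI$ to $A-z$, and write $\operatorname{avg}$ for a uniform average over an interval.

We use three standard facts [3]. If $A\preceq B$, then $\lambda_j(A)\le\lambda_j(B)$ for all $j$. If $0\prec A\preceq B$, then $B^{-1}\preceq A^{-1}$. For orthogonal projections of equal rank, $\|P-P'\|=\|(I-P)P'\|$ is the sine of the largest principal angle between their ranges.

Adding edges increases the quadratic form $v^\top Lv=\sum_{ij\in E}(v_i-v_j)^2$. Hence $L_t$ is nondecreasing in $t$, and $dist(X,X')\le\varepsilon$ implies
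$$L_{t-2\varepsilon}(X)\preceq L_t(X')\preceq L_{t+2\varepsilon}(X)\qquad\text{for all }t.\tag{1}$$

## 2 Robust Features

Fix $1\le k\le n-2$, and let $J=[T-w/4,T+w/4]$. We first measure how far the low eigenvalues move across the window. For $r\ge0$, put
$$h(r)=\lambda_{k+1}(L_{T+r})-\lambda_2(L_{T-r}).$$
This function is nonnegative and nondecreasing. For $w>0$, define
$$\sigma=\operatorname*{avg}_{r\in[w/2,w]}\sqrt{h(r)},\qquad a=\operatorname*{avg}_{t\in J}\lambda_2(L_t),\qquad z=a-2\sigma^2.$$
If $\sigma>0$, then $L_t-z$ is positive definite for $t\in J$ (Lemma 3), and we set
$$K=\operatorname*{avg}_{t\in J}\,(L_t-z)^{-1},\qquad H=z+K^{-1}.$$
If $w=0$ or $\sigma=0$, we set $H=L_T$. The columns of $F(X)$ are orthonormal eigenvectors for the $k$ lowest eigenvalues of $H$.

The feature depends on $T$, $w$ and $k$, but not on $\varepsilon$. Since $L_t$ takes at most $\binom n2+1$ values, all the averages are finite weighted sums.

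**Theorem 1.** *In any metric space, for every $\varepsilon>0$ and every dataset $X$ with $\beta_k(X)\le1/2$, the feature $F$ is equivariant at $X$ and satisfies*
$$\operatorname{err}_F(X,\varepsilon)\le2\sqrt{2k}\;\beta_k(X)\,\min\Big\{1,\frac{200\,\varepsilon}{w}\Big\}.$$
*For $w=0$, the minimum is read as $1$.*

At $w=0$, both the feature and the bound are those of [7]. For $w>0$, the same two graphs $G^\pm$ certify an error that is smaller by a factor of order $\varepsilon/w$.

It is useful to compare this with applying [7] at a uniformly random $t\in[T-w,T+w]$, for $k=1$. The increment $\lambda_2(L_{t+2\varepsilon})-\lambda_2(L_{t-2\varepsilon})$ has mean at most $(2\varepsilon/w)(\lambda_2^+-\lambda_2^-)$, which gives expected error $O(\beta_1\sqrt{\varepsilon/w})$. Section 4 shows that no choice of $t$ does better in general. Theorem 1 removes the square root.

We now outline the proof. By (1), an attack can do no more than slide the window by $2\varepsilon$, in the semidefinite order. The average defining $K$ telescopes under such a slide, so only the ends of the window contribute. This would also be true of an average of the Laplacians, but their end terms can be as large as the degrees. After inversion, the end terms are dominated by a single resolvent, which is small off the low eigenspace. The shift $z$ places that resolvent at the right scale. The shift is itself under attack, and averaging $\sqrt h$ keeps its movement small enough.

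### 2.1 Features Without a Consecutive Eigengap

The condition $\beta_k\le1/2$ asks for a large gap between $\lambda_{k+1}^+$ and $\lambda_{k+2}^-$. We can drop it by letting the eigenvectors have unequal weights.

Fix $w>0$, a scale $\mu>0$, and $1\le k\le n-1$. Let $\kappa_1\ge\dots\ge\kappa_{n-1}$ and $u_1,\dots,u_{n-1}$ be the eigenvalues and orthonormal eigenvectors of
$$K_\mu=\operatorname*{avg}_{t\in[T-w,T+w]}\ \mu(\mu+L_t)^{-1}.$$
Put $\kappa_n=0$, $\lambda_{n+1}^-=\infty$ and $p=2+\ln k$. Let $F_\mu(X)$ have columns $(\kappa_i-\kappa_{k+1})^pu_i$ for $i\le k$, rescaled so that $\|F_\mu(X)\|_{\rm Fr}=1$. If all these columns vanish, define it arbitrarily.

**Theorem 2.** *Suppose that*
$$\Delta:=\frac{\mu}{\mu+\lambda_2^+}-\frac{\mu}{\mu+\lambda_{k+2}^-}>0.$$
*Then $F_\mu$ is equivariant at $X$, and*
$$\operatorname{err}_{F_\mu}(X,\varepsilon)\le\frac{7(2+\ln k)}{\Delta}\cdot\frac\varepsilon w,\qquad \operatorname{tr}\big(F_\mu(X)^\top L^-F_\mu(X)\big)\le\frac{2\mu}\Delta.$$

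For example, $\Delta\ge1/3$ whenever $2\lambda_2^+\le\mu\le\lambda_{k+2}^-/2$, regardless of $\lambda_3,\dots,\lambda_{k+1}$. The second inequality says that the features vary slowly along the edges of $G^-$. This matters for large $k$, since any orthonormal basis of $V$ is trivially robust up to rotation. Taking $k=n-1$ and $\mu\ge\lambda_2^+$ gives, on every dataset, features with energy at most $4\mu$ and error $O((\varepsilon/w)\log n)$.

## 3 A Lower Bound on Adversarial Robustness

We next show that no other construction, spectral or not, improves the order of Theorem 1. In this section, $k=1$ and $b=\max\{w,\varepsilon\}\le T/13$. "High dimension" means any dimension above a bound depending only on $n,T,w,\varepsilon$.

**Theorem 3.** *Let $N\ge4m\ge4$ be integers, $n=2N+m$ and $\beta_0=\sqrt{m/N}$. Let $F$ be any one-dimensional feature that is equivariant on the class $\mathcal C=\{X:\beta_1(X)\le\beta_0\}$.*

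*(a) In $\ell_1$ or $\ell_\infty$ of high dimension, some $X\in\mathcal C$ has $\operatorname{err}_F(X,\varepsilon)>\frac{\beta_0}{30}\min\{1,\varepsilon/w\}$.*

*(b) In any nonzero normed space, some $X\in\mathcal C$ has $\operatorname{err}_F(X,\varepsilon)>\beta_0\varepsilon/(3T)$.*

*(c) If instead $n=3N$ and $\mathcal C=\{X:\lambda_3^+=0,\ \lambda_4^-\ge N\}$, then in $\ell_1$ or $\ell_\infty$ of high dimension, some $X\in\mathcal C$ has $\operatorname{err}_F(X,\varepsilon)>1/7$.*

By Theorem 1 and part (a), the best worst-case error on $\{\beta_1\le\beta_0\}$ is
$$\Theta\big(\beta_0\min\{1,\varepsilon/w\}\big).$$
In particular, the bound of [7] has the optimal order at $w=0$, so a gain in order has to come from a wider window. Part (c) shows that a single feature needs $\lambda_3$ to be large. On the same class, Theorem 2 gives two features with error $O(\varepsilon/w)$.

The proof moves $m$ points from one cluster to another in $O(b/\varepsilon)$ steps. Symmetry forces any robust feature to be nearly constant on each cluster at both ends, so some step must change it substantially.

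## 4 Synthetic Setting: Two Clusters with a Contested Boundary

Could one obtain Theorem 1 by tuning the threshold, or by using smooth edge weights? We rule out both. A *profile* is a nonincreasing function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,T-w]$ and $0$ on $(T+w,\infty)$. It defines a Laplacian with edge weights $\psi(dist(x_i,x_j))$.

**Theorem 4.** *Let $0<\varepsilon\le w\le T/13$.*

*(a) Suppose $w/\varepsilon$ is an integer, $m=2w/\varepsilon+4$ and $N\ge4m$. There is a dataset $X$ in $\ell_\infty$ with $\beta_1(X)=\sqrt{m/N}$ and the following property. For every real $t$, either $\lambda_2(L_t)=\lambda_3(L_t)$, or the second eigenvector of $L_t$ has error at least $\frac15\beta_1(X)\sqrt{\varepsilon/w}$ at $X$.*

*(b) Fix a profile $\psi$. For all $N\ge8m\ge8$ with $N$ large enough in terms of $\psi$ and $\varepsilon$, there is a dataset on the real line with $\beta_1\le\sqrt{2m/N}$ at which the second eigenvector of the weighted Laplacian has error at least $\frac13\sqrt{2m/N}$.*

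Taking $N=4m$ in part (a) gives an $n$-point dataset on which every threshold with a well-defined second eigenvector has error $\Omega(n^{-1/2})$. Our feature has error $O(n^{-1})$ there. Part (b) shows that a profile fixed independently of $n$ gains no factor tending to zero with $\varepsilon/w$. This includes the arithmetic mean of the Laplacians, which corresponds to a linear ramp.

## 5 Conclusion

The spectra of two enclosing graphs, together with the distance between their thresholds, determine the best worst-case robustness of a feature up to a constant. A shifted harmonic mean of the intermediate Laplacians attains it. Fast algorithms for this mean, and its use in classification, remain to be explored.

## Proof of Theorem 1

We begin with three lemmas. Primes denote quantities computed from a dataset $X'$ with $dist(X,X')\le\varepsilon$.

**Lemma 1.** *Let $\Phi,\Phi'$ be step functions with real or symmetric operator values. Suppose that $\Phi$ is nondecreasing on $[c-2\varepsilon,d+2\varepsilon]$, and that $\Phi(t-2\varepsilon)\preceq\Phi'(t)\preceq\Phi(t+2\varepsilon)$ for $t\in[c,d]$. Then*
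$$\pm\Big(\operatorname*{avg}_{[c,d]}\Phi'-\operatorname*{avg}_{[c,d]}\Phi\Big)\preceq\frac{2\varepsilon}{d-c}\big(\Phi(d+2\varepsilon)-\Phi(c-2\varepsilon)\big).$$

*Proof.* We have
$$\int_c^d(\Phi'-\Phi)\preceq\int_c^d\big(\Phi(t+2\varepsilon)-\Phi(t)\big)\,dt=\int_d^{d+2\varepsilon}\Phi-\int_c^{c+2\varepsilon}\Phi.$$
By monotonicity, the right side is at most $2\varepsilon(\Phi(d+2\varepsilon)-\Phi(c-2\varepsilon))$. The other sign follows in the same way from $\Phi'(t)\succeq\Phi(t-2\varepsilon)$. ∎

**Lemma 2** (after [7]). *If $A\preceq H\preceq B$ and $\lambda_{k+1}(B)<\lambda_{k+2}(A)$, then $P_A$ and $P_H$ are defined, and*
$$\|P_H-P_A\|^2\le\frac{\lambda_{k+1}(B)-\lambda_2(A)}{\lambda_{k+2}(A)-\lambda_2(A)}.$$

*Proof.* Both gaps exist by monotonicity of eigenvalues. For a unit vector $v$ in the range of $P_H$,
$$\lambda_{k+1}(B)\ge v^\top Hv\ge v^\top Av\ge\lambda_2(A)+\big(\lambda_{k+2}(A)-\lambda_2(A)\big)\|(I-P_A)v\|^2.$$
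Maximizing over $v$ gives the claim. ∎

**Lemma 3.** *For $w>0$ and $|t-T|\le w/2$,*
$$z+\sigma^2\le\lambda_2(L_t)\le\lambda_{k+1}(L_t)\le z+3\sigma^2.\tag{2}$$
*For every $w\ge0$, we have $L_{T-w/4}\preceq H\preceq L_{T+w/4}$.*

*Proof.* The numbers $a$, $\lambda_2(L_t)$ and $\lambda_{k+1}(L_t)$ all lie in $[\lambda_2(L_{T-w/2}),\lambda_{k+1}(L_{T+w/2})]$. This interval has length $h(w/2)\le\sigma^2$, and $a=z+2\sigma^2$. This proves (2).

If $\sigma>0$, then $(L_{T+w/4}-z)^{-1}\preceq K\preceq(L_{T-w/4}-z)^{-1}$, and inverting gives the second claim. If $w=0$ or $\sigma=0$, then $H=L_T$. ∎

*Proof of Theorem 1.* Write $\beta=\beta_k(X)$, $P=P_H$ and $P'=P_{H'}$. By Lemma 3 and (1), both $H$ and $H'$ lie between $L^-$ and $L^+$. Lemma 2 shows that $P$ and $P'$ are defined, and that
$$\|P-P'\|\le2\beta.$$
Equivariance follows from $H(\pi X)=\pi H(X)\pi^\top$.

Let $\theta_1,\dots,\theta_k$ be the principal angles between the two ranges. Choosing $M$ from the singular value decomposition of $F(X)^\top F(X')$ gives
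$$\|F(X)M-F(X')\|_{\rm Fr}^2=\sum_i2(1-\cos\theta_i)\le2k\|P-P'\|^2.$$
It therefore remains to prove that, if $\varepsilon<w/200$ and $\tau=4\varepsilon/w$, then
$$\|P-P'\|\le100\,\tau\beta.\tag{3}$$

Set
$$\eta=\lambda_{k+1}^+-\lambda_2^-,\quad\Gamma=\lambda_{k+2}^--\lambda_{k+1}^+,\quad s=\sigma^2,\quad A=L_{T-w/2},\quad B=L_{T+w/2}.$$
Since $\beta^2=\eta/(\eta+\Gamma)\le1/4$ and $s\le h(w+2\varepsilon)=\eta$, we have
$$\Gamma\ge3\eta\ge3s,\qquad\sqrt{\eta/\Gamma}\le\tfrac2{\sqrt3}\beta.$$

As $2\varepsilon\le w/4$, both $L_t$ and $L_t'$ lie between $A$ and $B$ for $t\in J$. Hence so do $H$ and $H'$. In Lemma 2 for this pair $A,B$, the numerator is $h(w/2)\le s$ and the denominator is at least $\Gamma$. Thus
$$\|P-P_A\|\le\sigma/\sqrt\Gamma,\qquad\|P'-P_A\|\le\sigma/\sqrt\Gamma.\tag{4}$$

If $\sigma\le40\tau\sqrt\eta$, then (4) gives $\|P-P'\|\le80\tau\sqrt{\eta/\Gamma}\le93\tau\beta$, proving (3). We may therefore assume that $\sigma>0$ and
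$$\rho:=\tau\sqrt\eta/\sigma<1/40.$$
Note that $\tau\le\rho$, because $\sigma\le\sqrt\eta$.

**Step 1: the shift moves little.** By (1), $h(r-2\varepsilon)\le h'(r)\le h(r+2\varepsilon)$ on $[w/2,w]$. Apply Lemma 1 to $\sqrt h$ on this interval, and to $\lambda_2(L_t)$ on $J$. Both intervals have length $w/2$, so
$$|\sigma-\sigma'|\le\tau\sqrt\eta=\rho\sigma,\qquad|a-a'|\le\tau h(w/2)\le\rho s.$$
In particular, $\sigma'>0$, and
$$|z-z'|\le\rho s+2\rho(2+\rho)s\le5.05\rho s\le0.13s.\tag{5}$$

**Step 2: the mean moves little relative to one resolvent.** Let $R=(A-z)^{-1}$. By (2), $0\prec R\preceq I/s$. Define
$$K^\circ=\operatorname*{avg}_{t\in J}\,(L_t'-z)^{-1}.$$
Lemma 1, applied to the nondecreasing function $-(L_t-z)^{-1}$, gives $\pm(K^\circ-K)\preceq\tau R$.

For $t\in J$, every eigenvalue $x$ of $L_t'$ satisfies $x-z\ge s$, since $L_t'\succeq A$. By (5),
$$\Big|\frac1{x-z'}-\frac1{x-z}\Big|\le\frac{5.05\rho}{0.87}\cdot\frac1{x-z}\le\frac{6\rho}{x-z}.$$
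Averaging over $t$ yields $\pm(K'-K^\circ)\preceq6\rho K^\circ\preceq6\rho R$. Consequently, $E=K'-K$ satisfies $\pm E\preceq7\rho R$. Equivalently,
$$E=R^{1/2}ZR^{1/2}\qquad\text{with }\|Z\|\le7\rho.$$

**Step 3: the perturbation is small off the low eigenspace.** Let $Q=I-P$. Since $z=a-2s\le\lambda_{k+1}^+-2s$,
$$\lambda_{k+2}(A)-z\ge\Gamma+2s\ge5s.\tag{6}$$
Hence $R\preceq P_A/s+I/\Gamma$. By (4),
$$\|QR^{1/2}\|^2=\|QRQ\|\le\frac{\|QP_A\|^2}s+\frac1\Gamma\le\frac2\Gamma.$$
Together with $\|R^{1/2}\|\le1/\sigma$, this gives
$$\|QE\|\le\frac{7\sqrt2\,\rho}{\sigma\sqrt\Gamma}.\tag{7}$$

**Step 4: comparing the eigenspaces.** On the range of $Q$, the eigenvalues of $K=(H-z)^{-1}$ are at most $1/(5s)$, by (6) and $H\succeq A$. On the range of $P'$, the eigenvalues of $K'=(H'-z')^{-1}$ are at least $1/(3.13s)$, by (2), (5) and $H'\preceq B$.

The operator $Y=QP'$ satisfies $YK'-KY=QEP'$. Therefore
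$$\frac{\|Y\|}{3.13s}\le\|YK'\|\le\frac{\|Y\|}{5s}+\|QE\|.$$
Since $1/3.13-1/5>0.119$, inequality (7) gives
$$\|P-P'\|=\|Y\|\le\frac{7\sqrt2}{0.119}\cdot\frac{\rho\sigma}{\sqrt\Gamma}\le84\,\tau\sqrt{\eta/\Gamma}\le100\,\tau\beta.$$
This proves (3) and the theorem. ∎

## Proof of Theorem 2

Lemma 1, applied to $-\mu(\mu+L_t)^{-1}$, gives $\|K_\mu-K_\mu'\|\le\varepsilon/w$. Both operators lie between $\mu(\mu+L^+)^{-1}$ and $\mu(\mu+L^-)^{-1}$. Thus $\kappa_1-\kappa_{k+1}\ge\Delta$, and the same holds for $X'$.

Let $C=K_\mu-\kappa_{k+1}$, with eigenvalues $c_i$, and define $C'$ likewise. Weyl's inequality gives $\|C-C'\|\le2\varepsilon/w$. Put $\xi_i=\max\{c_i,0\}$ and $f(c)=\max\{c,0\}^p$. At most $k$ of the $\xi_i$ are nonzero, and $\xi_1\ge\Delta$.

The square of the derivative of $f$ is convex, as $p\ge2$. By Cauchy–Schwarz on the segment between $c_i$ and $c_j'$,
$$\big(f(c_i)-f(c_j')\big)^2\le\frac{p^2}2\big(\xi_i^{2p-2}+\xi_j'^{\,2p-2}\big)(c_i-c_j')^2.$$
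As in [10], multiply by $\langle u_i,u_j'\rangle^2$ and sum over $i,j$. The left side becomes $\|f(C)-f(C')\|_{\rm Fr}^2$. On the right, use
$$\sum_j(c_i-c_j')^2\langle u_i,u_j'\rangle^2=\|(C-C')u_i\|^2\le(2\varepsilon/w)^2,$$
and the corresponding bound for the sum over $i$.

Let $\nu=\max\{\|f(C)\|_{\rm Fr},\|f(C')\|_{\rm Fr}\}\ge\Delta^p$. Hölder's inequality gives $\sum_i\xi_i^{2p-2}\le k^{1/p}\nu^{2-2/p}$, and likewise for $\xi'$. Since $k^{1/p}\le e$, we obtain
$$\|f(C)-f(C')\|_{\rm Fr}\le\frac{2\sqrt e\,p\,\varepsilon}w\,\nu^{1-1/p}.$$
The normalized operators $\Phi=f(C)/\|f(C)\|_{\rm Fr}$ and $\Phi'$ therefore satisfy
$$\|\Phi-\Phi'\|_{\rm Fr}\le\frac2\nu\|f(C)-f(C')\|_{\rm Fr}\le\frac{7p\,\varepsilon}{w\Delta}.$$

Write $F=F_\mu(X)$, $F'=F_\mu(X')$ and $U=(u_1,\dots,u_k)$, so that $\Phi=FU^\top$ and $\Phi'=F'U'^\top$. As $\|U'^\top U\|\le1$,
$$\langle\Phi,\Phi'\rangle=\operatorname{tr}(F^\top F'U'^\top U)\le\max_{M\in O(k)}\langle FM,F'\rangle.$$
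All four matrices $\Phi,\Phi',F,F'$ have Frobenius norm one. Hence $\min_M\|FM-F'\|_{\rm Fr}\le\|\Phi-\Phi'\|_{\rm Fr}$, which proves the error bound. Equivariance holds because $FF^\top=\Phi^2$ is equivariant and determines $F$ up to $O(k)$.

Finally, $L^-\preceq\mu K_\mu^{-1}$ gives $u_i^\top L^-u_i\le\mu/\kappa_i\le\mu/\xi_i$ whenever $\xi_i>0$. By Hölder's inequality again,
$$\operatorname{tr}(F^\top L^-F)\le\mu\,\frac{\sum_i\xi_i^{2p-1}}{\sum_i\xi_i^{2p}}\le\frac{\mu\,k^{1/(2p)}}{\xi_1}\le\frac{2\mu}\Delta.\qquad∎$$

## Proof of Theorem 3

Let $W=w+2\varepsilon\le3b$. For unit vectors, put $\|u-v\|_\pm=\min\{\|u-v\|,\|u+v\|\}$. The sine of the angle between two lines is a metric, and $\sin\angle(u,v)\le\|u-v\|_\pm$.

**Lemma 4.** *Partition the points into $C_1,C_2,S$, of sizes $N,N,m$ with $N\ge4m\ge4$. Suppose that $G^-$ contains cliques on $C_1\cup S$ and $C_2$, or on $C_1$ and $S\cup C_2$. Suppose also that $G^+$ has no edge between $C_1$ and $C_2$. Then $\beta_1\le\sqrt{m/N}$.*

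*Proof.* The two disjoint cliques give $\lambda_3^-\ge N$. The test vector $\mathbf 1_{C_1}-\mathbf 1_{C_2}$ gives $\lambda_2^+\le m$. Since $0\le\lambda_2^-\le\lambda_2^+<\lambda_3^-$, we get $\beta_1^2\le\lambda_2^+/\lambda_3^-\le m/N$. ∎

The next lemma transfers the symmetries of a random dataset to any robust feature.

**Lemma 5.** *Fix $n$, $\varepsilon$, $\alpha\ge0$ and $0<\delta<1/6$, and let $D$ be large enough in terms of these. Let $X(Y)$ be a dataset determined by a uniformly random $Y\in\{0,1\}^{nD}$, such that flipping one bit moves each point by at most $2\alpha/D$. Assume that:*

- *$X(Y)\in\mathcal C$ with probability at least $0.9$;*
- *$F$ is equivariant and has error at most $\delta$ on $\mathcal C$;*
- *the law of $X(Y)$ is invariant under a permutation group $\Pi$ generated by elements of order three.*

*Then there is a nonzero $\Pi$-invariant $\chi\in V$ such that $\sin\angle(F(X(Y)),\chi)\le6\delta$ with probability at least $0.8$.*

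*Proof.* Cover the unit sphere of $V$ by $\Lambda=\Lambda(n,\delta)$ balls of radius $\delta$ centered on the sphere. For some center $v$, the set $\Omega=\{Y:\|F(X(Y))-v\|\le\delta\}$ has probability at least $1/\Lambda$.

We use the following standard consequence of the bounded differences inequality [13], where $d_H$ is Hamming distance on $\{0,1\}^{nD}$:
$$\Pr[\Omega]\cdot\Pr[d_H(Y,\Omega)\ge r]\le e^{-r^2/(nD)}.$$
Take $r=\varepsilon D/(2\alpha)$. For large $D$, with probability at least $0.9$, the dataset $X(Y)$ is within $\varepsilon$ of $X(Y^*)$ for some $Y^*\in\Omega$. If $\alpha=0$, this holds trivially.

Call $X$ *typical* if $X\in\mathcal C$ and $\|F(X)-v\|_\pm\le2\delta$. By the error bound, $X(Y)$ is typical with probability at least $0.8$. For each $\pi\in\Pi$, there is thus an $X$ such that both $X$ and $\pi X$ are typical. Equivariance then gives a sign $\omega(\pi)$ with
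$$\|\pi v-\omega(\pi)v\|\le4\delta.$$
Since $12\delta<2$, this sign is unique and is multiplicative in $\pi$. It equals $1$ on elements of order three, and hence on all of $\Pi$.

The average $\chi$ of $\pi v$ over $\Pi$ is invariant and satisfies $\|\chi-v\|\le4\delta<1$. So $\chi\ne0$ and $\sin\angle(v,\chi)\le4\delta$. The conclusion holds for every typical dataset. ∎

*Proof of Theorem 3.* The map $x\mapsto(\langle e,x\rangle)_{e\in\{\pm1\}^d}$ embeds $\ell_1^d$ isometrically in $\ell_\infty^{2^d}$. It therefore suffices to prove (a) and (c) in $\ell_1$.

**(a)** Suppose the error on $\mathcal C$ is at most $\delta=\beta_0\varepsilon/(30b)$. Put $\alpha=T-12b$ and $\ell=16b$. Draw $y_1,\dots,y_n$ independently and uniformly from $\{0,2\alpha/D\}^D$. For $\theta\in[0,\ell]$, let $X_\theta$ consist of the points $(y_i,o_i)\in\ell_1^{D+1}$, where $o_i$ is $0$ on $C_1$, $\ell$ on $C_2$, and $\theta$ on $S$.

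For large $D$, with probability at least $0.9$, all distances $\|y_i-y_j\|_1$ with $i\ne j$ lie in $(\alpha-b,\alpha+b)$. Call this event $\mathcal E$. On $\mathcal E$, pairs with $|o_i-o_j|\le\ell/2$ are at distance less than $T-3b$. Pairs with $|o_i-o_j|=\ell$ are at distance more than $T+3b$. By Lemma 4, $X_\theta\in\mathcal C$ for every $\theta$.

Apply Lemma 5 to $X_0$, with $\Pi$ the product of the alternating groups on $C_1\cup S$ and $C_2$. These groups are generated by 3-cycles and are transitive on their blocks. The invariant vector must therefore be a multiple of the centered indicator $\chi_0$ of $C_1\cup S$. Similarly, for $X_\ell$ it is a multiple of the centered indicator $\chi_\ell$ of $C_1$.

A direct computation gives $\cos\angle(\chi_0,\chi_\ell)=N/(N+m)$. Since $m\le N/4$,
$$\sin^2\angle(\chi_0,\chi_\ell)=\frac{m(2N+m)}{(N+m)^2}\ge\frac mN=\beta_0^2.$$

With probability at least $0.5$, the event $\mathcal E$ and both conclusions of Lemma 5 hold. Fix such an outcome, and move $\theta$ from $0$ to $\ell$ in $\lceil\ell/\varepsilon\rceil$ steps of size at most $\varepsilon$. Every intermediate dataset is in $\mathcal C$, so
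$$\beta_0\le\big(12+\lceil\ell/\varepsilon\rceil\big)\delta.\tag{8}$$
The right side is at most $29b\delta/\varepsilon<\beta_0$, a contradiction. Since $\varepsilon/b=\min\{1,\varepsilon/w\}$, this proves (a).

**(b)** Repeat the argument with $\alpha=0$ and $\ell=3T/2$, placing the points at positions $o_i$ on a line. Since $W\le T/4$, we have $\ell/2\le T-W$ and $\ell>T+W$, so Lemma 4 applies. For $\delta=\beta_0\varepsilon/(3T)$, inequality (8) and $T\ge13\varepsilon$ give $\beta_0\le2.5\,T\delta/\varepsilon<\beta_0$, a contradiction.

**(c)** Take $\alpha=2(T+W)$, draw $y_1,y_2,y_3$ as in (a), and place $N$ points at each. For large $D$, with probability at least $0.9$, both $G^-$ and $G^+$ consist of three disjoint $N$-cliques. The dataset is then in $\mathcal C$.

Its law is invariant under 3-cycles within the clusters, and under a permutation of order three that rotates the clusters. These generate a transitive group, which fixes no nonzero vector of $V$. Error at most $1/7$ on $\mathcal C$ would contradict Lemma 5. ∎

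## Proof of Theorem 4

Again let $W=w+2\varepsilon\le3w$.

**(a)** Take $C_1,C_2$ of size $N$ and $S=\{s_1,\dots,s_m\}$. Note that $m\varepsilon=2W$. Define distances between distinct points as follows:

- within $C_1\cup S$, and within $C_2$, the distance is $T-W$;
- between $s_j$ and $C_2$, it is $T-W+j\varepsilon$;
- between $C_1$ and $C_2$, it is $T+W+\varepsilon$.

Any symmetric assignment of values in $[T-W,T+W+\varepsilon]$ is a metric, because $T+W+\varepsilon\le2(T-W)$. Mapping each point to its row of the distance matrix embeds such a metric isometrically in $\ell_\infty^n$. Changing the distances by at most $\varepsilon$ within this range moves each embedded point by at most $\varepsilon$.

For $t<T-W$ the graph $G_t$ is empty, and for $t\ge T+W+\varepsilon$ it is complete. In both cases $\lambda_2=\lambda_3$.

For every other $t$, the graph consists of cliques on $C_1\cup S$ and $C_2$, together with all edges between $C_2$ and some set $S_0\subseteq S$. Consider the unit vector in $V$ that vanishes on $S_0$ and is constant on each of $C_1\cup(S\setminus S_0)$ and $C_2$. It is an eigenvector with eigenvalue $|S_0|\le m$. Since $\lambda_3\ge N$, it is the second eigenvector. In particular, $\lambda_2^-=0$, $\lambda_3^-=N$ and $\lambda_2^+=m$, so $\beta_1=\sqrt{m/N}$.

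With $q=|S\setminus S_0|\le N/4$, the entries of this eigenvector on $S\setminus S_0$ have absolute value
$$\sqrt{\frac N{(N+q)(2N+q)}}\ge\frac{0.59}{\sqrt N}.$$
If $t<T+W$, some $s_j$ has distance to $C_2$ in $(t,t+\varepsilon]$. Decreasing that distance by $\varepsilon$ moves $s_j$ into $S_0$. If $T+W\le t<T+W+\varepsilon$, increasing the distance from $s_m$ to $C_2$ by $\varepsilon$ moves $s_m$ out of $S_0$.

In either case, one coordinate is zero in one eigenvector and at least $0.59/\sqrt N$ in absolute value in the other. Since $m\le6w/\varepsilon$, the error is at least $0.59\beta_1/\sqrt m\ge\frac15\beta_1\sqrt{\varepsilon/w}$.

**(b)** Let $d_0=\sup\{d:\psi(d)>0\}\in[T-w,T+w]$ and $\psi_0=\psi(d_0-\varepsilon/2)>0$. Assume $N\ge8/\psi_0$. On the real line, place a set $C_1$ of $N$ points at $0$, one hub point at $3T/4$, a set $S$ of $m$ points at $3T/2$, and a set $C_2$ of $N$ points at $3T/2+d_0+\varepsilon/2$.

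The graph $G^-$ consists of cliques on $C_1$, $S$ and $C_2$, with the hub joined to all of $C_1\cup S$. Hence $\lambda_2^-=0$ and $\lambda_3^-=1$. The graph $G^+$ adds all edges between $S$ and $C_2$. Only $m$ of its edges leave $S\cup C_2$, so the centered indicator of this set gives $\lambda_2^+\le2m/N$. Thus $\beta_1\le\sqrt{2m/N}$.

Define the seminorm
$$|u|^2=\sum_{i\in S,\,j\in C_2}(u_i-u_j)^2.$$
The largest Laplacian eigenvalue of $K_{m,N}$ is $N+m$, so $|u|^2\le(N+m)\|u\|^2$.

The weighted Laplacian of $X$ equals $L^-$. Its second eigenvector $v$ is the normalized centered indicator of $C_2$, and satisfies $|v|^2\ge m$.

Now move $C_2$ toward $S$ by $\varepsilon$. The edges between these sets acquire weight $\psi_0$, and the new weighted Laplacian is at most $L^+$. Its second eigenvector $v'$ therefore satisfies $\psi_0|v'|^2\le2m/N$, which gives $|v'|^2\le m/4$. We conclude that
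$$\|v-v'\|_\pm\ge\frac{|v|-|v'|}{\sqrt{N+m}}\ge\frac12\sqrt{\frac m{N+m}}\ge\frac13\sqrt{\frac{2m}N}.\qquad∎$$
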